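# A Second Phase Transition in Transfer Learning for Nonparametric Contextual Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pricing policy that is safe against every Lipschitz reward function has to experiment, which is wasteful when the reward happens to be simple. Wang, Jiang, Zhao and Yu (2025) found the Lipschitz minimax regret for a seller who holds source data under covariate shift. We determine how far below their bound a policy can go on smoother rewards, and at what cost. We prove a lower bound that links the regrets of any policy on different Hölder classes, and we match it up to logarithmic factors on all classes at once. The bound involves the rate at which the source data can *test* a fitted model, which does not appear in the minimax regret.

Let $d$ be the number of covariates, $\gamma$ the transfer exponent and $n_Q$ the horizon. Up to logarithms, every policy that attains the Lipschitz minimax rate loses $n_Q^{2/(d+3)}$ on some quadratic reward, until the effective source size reaches $n_Q^{(d+7+2\gamma)/(2d+6)}$. At that size the cost disappears. For $d\ge2$, this happens polynomially before the source improves the Lipschitz minimax rate. Joint optimality for Lipschitz and quadratic rewards is possible at every source size if and only if $2\gamma\le3(d-1)$. The matching policy is given the distribution of the source covariates and prices only when the smoothness is below $(d-1)/4$.

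## 1 Introduction

In contextual dynamic pricing, a seller learns how revenue depends on price and customer features while making sales. Parametric models allow regret of order $\sqrt{n_Q}$ over $n_Q$ customers, provided that the model is correct (e.g. Ban and Keskin, 2021). Nonparametric methods need weaker assumptions and spend much more on experiments (e.g. Slivkins, 2011; Chen and Gallego, 2021).

Earlier data can replace some of these experiments. This has been studied for linear demand (Bu et al., 2022), for finitely many actions (e.g. Cai et al., 2024; Cheung and Lyu, 2024; Sentenac et al., 2025) and for markets with different preferences (e.g. Zhang et al., 2025; Chen et al., 2026). Wang et al. (2025) consider a Lipschitz reward shared by a source market and a target market. With $n_P$ source observations, transfer exponent $\gamma$ and exploration coefficient $\kappa$, they show that the minimax regret is, up to logarithms,

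$$n_Q\Big\{n_Q+(\kappa n_P)^{\frac{d+3}{d+3+\gamma}}\Big\}^{-\frac1{d+3}}.\tag{1}$$

By this measure, the source is of no use until $\kappa n_P$ reaches $n_Q^{(d+3+\gamma)/(d+3)}$.

Their simulations point to a question that (1) leaves open. The reward is a quadratic polynomial in their first scenario and a sum of Lipschitz bumps in their second, and the ranking of the target-only methods reverses between the two. A seller who knew the reward to be quadratic could do far better than (1), particularly with a large source. How much of this gain is available to a seller who also wants to keep the guarantee (1)?

### 1.1 List of contributions

We answer this question for a whole scale of Hölder classes.

Firstly, we prove a lower bound on the regret of any policy over each class, in terms of its regret $B$ on a one-parameter family of quadratics (Theorem 2). For Lipschitz rewards, it adds to (1) the terms

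$$B+n_Q\min\Big\{B^{-1/2},\ (\kappa n_P)^{-\frac{2}{d+7+2\gamma}}\Big\}.$$

The hard Lipschitz instances are posted-price problems with decreasing demand.

Secondly, for each $B$ we construct one policy that attains the lower bound on all classes, up to logarithms (Theorem 1). It uses the source both to fit the reward and to test the fit. The outcome of the test decides how much the policy explores in the target market.

Thirdly, we identify a second phase transition in the source size (Corollary 3). A source too small to improve (1) can remove the cost of keeping (1) as a guarantee, and the best regret exponent on quadratics can drop discontinuously.

Finally, we find the exact range of source sizes at which optimality for two smoothness levels is incompatible (Corollary 4). Such ranges exist if and only if $2\gamma>3(d-1)$.

### 1.2 Notation and organization

Let $\mathcal X=[0,1]^d$ with $d\ge1$, and let $\mathcal Z=\mathcal X\times[0,1]$. Write $\mathcal X_j$ and $\mathcal Z_j$ for their dyadic partitions of side $2^{-j}$. We call the elements of $\mathcal X_j$ *cells* and those of $\mathcal Z_j$ *cubes*. The $\ell_\infty$-ball in $\mathcal X$ is $B_{\mathcal X}(x,r)$. Set

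$$N=1\vee\kappa n_P,\qquad \ell=\log(3+n_Q+n_P).$$

Constants $c,C>0$ may change between lines. They depend only on the parameters $d,k,\beta,L,\gamma,c_\gamma,c_Q,C_Q$ of Section 2. We write $u\lesssim v$ for $u\le C\ell^Cv$, so **this symbol hides logarithmic factors**.

Section 2 gives the model, Section 3 the algorithm and Section 4 the results. Section 5 concludes. The proofs are in the appendices.

## 2 Problem formulation

Target covariates $X_1,\dots,X_{n_Q}$ are i.i.d. with law $Q_X$. After seeing $X_t$, the seller chooses $p_t\in[0,1]$. The revenue $Y_t\in[0,1]$ is then drawn from a law that depends only on $(X_t,p_t)$ and has mean $f(X_t,p_t)$.

The seller also holds a source dataset $\mathcal D^P$ of $n_P$ i.i.d. triplets, independent of the target covariates. Their covariate-price pairs have law $\mu$, with covariate marginal $P_X$, and their mean revenue is the same function $f$. A policy may use $\mathcal D^P$, the target history and randomization. Its regret is

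$$\sum_{t=1}^{n_Q}\mathbb E\{f^*(X_t)-f(X_t,p_t)\},\qquad f^*(x)=\max_pf(x,p).$$

Fix any integer $k\ge2$. Smoothness levels range over $\beta\in(0,k+1]\cup\{\infty\}$.

**Assumption 1.** The reward $f:\mathcal Z\to[0,1]$ belongs to $\mathcal H(\beta,L)$. For finite $\beta$, this means that its Taylor polynomials $T_zf$ of degree $\lceil\beta\rceil-1$ satisfy

$$|f(z')-T_zf(z')|\le L\|z-z'\|_\infty^\beta\quad\text{for all }z,z'\in\mathcal Z.$$

For $\beta=\infty$, it means that $f$ is a polynomial of degree at most two.

The class $\mathcal H(1,L)$ is that of Wang et al. (2025). Their first simulation scenario uses rewards in $\mathcal H(\infty,L)$. Every class contains

$$\mathcal F_0=\big\{(x,p)\mapsto 1/4-\delta p^2:\ 0\le\delta\le(L\wedge1)/16\big\}.$$

**Assumption 2.** The law $Q_X$ has a density on $\mathcal X$ with values in $[c_Q,C_Q]$, where $0<c_Q\le1\le C_Q$.

This is the full-support case of their assumption on $Q_X$. The next condition combines the transfer exponent of Kpotufe and Martinet (2021) with the exploration coefficient of Wang et al. (2025).

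**Definition 1** (Source designs). Fix $\gamma\in[0,\infty)$, $c_\gamma\in(0,1)$ and $\kappa\in[0,1]$. A design $\mu$ is admissible if, for all $x\in\mathcal X$,

$$P_X(B_{\mathcal X}(x,r))\ge c_\gamma r^\gamma Q_X(B_{\mathcal X}(x,r))\quad\text{for }0<r\le1,$$

$$\mu\big(B_{\mathcal X}(x,r)\times[p-r,p+r]\big)\ge2\kappa r\,P_X(B_{\mathcal X}(x,r))\quad\text{for }0<r\le p\le1-r.$$

Every cube of $\mathcal Z_j$ contains a ball of radius $2^{-j-2}$. Hence

$$\mu(D)\ge c\,\kappa\,2^{-j(d+1+\gamma)}\quad\text{for all }D\in\mathcal Z_j.\tag{2}$$

Let $R_\pi(\mathcal F)$ be the supremum of the regret of $\pi$ over $f\in\mathcal F$, revenue laws with mean $f$, and pairs $(Q_X,\mu)$ as above. Write $R_\pi(\beta)=R_\pi(\mathcal H(\beta,L))$. We say that $\mu$ is *known* if it is supplied to the policy as an input.

## 3 Transfer learning algorithm

Algorithm 1, Audited Transfer for Dynamic Pricing (ATDP), maintains a possibly randomized pricing rule $\rho$, called the incumbent. It challenges the incumbent in a few random cells, and explores all cells only after a challenge succeeds. The budget for these challenges grows when the source data contradict the fitted reward. Below, $C_0$ and then $C_1$ are chosen large enough, depending only on $d$ and $k$.

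---

**Algorithm 1** (ATDP)

**Input:** horizon $n_Q$, source data $\mathcal D^P$, degree $k$ and budget $B\ge1$.

**Initialise:** Compute the fit $\hat f$ and the lack of fit $\hat\eta$ described below. Set $\hat B=B+n_Q\hat\eta$ and $\rho=\rho_0$, where $\rho_0(x)$ maximizes $\hat f(x,\cdot)$ to within $1/n_Q$.

For $T=1,2,4,\dots$, run the following epoch, stopping after customer $n_Q$. A *block* consists of $T$ customers. Customers who are not part of a duel are priced by $\rho$.

1. For $j=0,\dots,\log_2T$, let $\varepsilon$ be the smallest integer power of two such that
$$\varepsilon\ge\max\Big\{\ell\sqrt{2^{j(d+1)}/T},\ 2^j/\hat B\Big\}.\tag{3}$$
If $\varepsilon\le1$, do the following.
   - *Audit.* For each $\Delta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$, draw $\lceil\ell^2\Delta/\varepsilon\rceil$ cells uniformly from $\mathcal X_j$ with replacement. Serve one block, running $\mathrm{Duel}(A,\Delta)$ in each distinct drawn cell $A$.
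   - *Roll-out.* If any of these duels was won, serve one more block, running $\mathrm{Duel}(A,\varepsilon)$ in every $A\in\mathcal X_j$. In each cell where this duel is won, replace $\rho$ by the challenger.
2. Serve one block with no duels.

---

**Fitting the source data.** Choose $j_0=j_0(d,k)$ with the following property.

> **(P)** For every polynomial $q$ of degree at most $k$ and every $D\in\mathcal Z_j$, there is a subcube of $D$ in $\mathcal Z_{j+j_0}$ on which $q$ has constant sign and $|q|\ge\frac34\sup_D|q|$.

Such a $j_0$ exists because, on the unit cube, the Lipschitz constant of $q$ is at most a constant times its supremum.

Take disjoint parts $\mathcal D_1,\mathcal D_2$ of the source, each of size $\lfloor n_P/2\rfloor$. Let $m_j$ be the smallest number of points of $\mathcal D_1$ in a cube of $\mathcal Z_{j+j_0}$. Call level $j$ *available* if $m_j\ge1$, and put $\sigma_j=\sqrt{C_0\ell/m_j}$.

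On each $D\in\mathcal Z_j$, let $\hat f_j$ be a polynomial of degree at most $k$ that minimizes the largest absolute average residual over the subcubes in $\mathcal Z_{j+j_0}$. Following Goldenshluger and Lepski (2011), select among the available levels by

$$\hat\jmath\in\arg\min_j\{H(j)+8\sigma_j\},\qquad H(j)=\max_{j'\ge j}\big(\|\hat f_j-\hat f_{j'}\|_\infty-8\sigma_{j'}\big)_+.$$

Set $\hat f=\hat f_{\hat\jmath}$. If no level is available, or if $\|\hat f_{\hat\jmath}\|_\infty>2$, set $\hat f=0$ instead.

**Testing the fit.** We use a quadratic statistic of the kind studied by Ingster and Suslina (2003). Let $G$ be the smallest odd integer above $C_0\ell$. Consider each level $i\le j_0+\log_2n_Q$.

In every $D\in\mathcal Z_i$, use the first points of $\mathcal D_2$ in $D$ to form $2G$ disjoint groups. The groups in all cubes have a common size $m_i'$, taken as large as possible. Let $W_{D,s}$ be the sum of the residuals $Y-\hat f(X,p)$ in group $s$, divided by $m_i'$.

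If $\mu$ is known, form the groups by thinning instead. Let $w=\min_D\mu(D)$ and take a $\mathrm{Poisson}(n_P/4)$ number of points from $\mathcal D_2$. Keep each point in $D$ with probability $w/\mu(D)$, and assign it to a uniformly random group. Define $W_{D,s}$ as before, with $m_i'=n_Pw/(8G)$.

Discard the level if $m_i'=0$ or if the points run out. For the remaining levels, set

$$U_i=\operatorname*{median}_{1\le s\le G}\ \frac1{|\mathcal Z_i|}\sum_{D\in\mathcal Z_i}W_{D,2s-1}W_{D,2s},\qquad\tau_i=\frac9{m_i'\sqrt{|\mathcal Z_i|}}.$$

The lack of fit is defined by $\hat\eta^2=\frac23\max_i(U_i-20\tau_i)_+$, with $\hat\eta=0$ if no level remains.

**Duels.** For $A\in\mathcal X_j$, put $m=2^j/\Delta^2$ and $\Lambda=C_1\ell$. The procedure $\mathrm{Duel}(A,\Delta)$ uses up to $m$ successive pairs of the block's customers who fall in $A$. A fresh local learner prices the first customer of each pair, and the incumbent prices the second.

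Let $S_s$ be the learner's revenue minus the incumbent's after $s$ pairs. The duel is abandoned as soon as $S_s<-2\Lambda m\Delta$. It is *won* if all $m$ pairs are completed and $S_m\ge2\Lambda m\Delta$. The *challenger* $\bar\rho$ is the uniform mixture of the $m$ rules used by the learner.

The learner is a linear upper confidence bound method on local polynomials (cf. Wang et al., 2021), with an allowance for misspecification (Lattimore et al., 2020). Divide the prices into $2^j$ equal closed bins $I$. On $A\times I$, let $\phi$ be the vector of monomials of degree at most $k$ in coordinates rescaled to the unit cube, multiplied by a constant so that $\|\phi\|_2\le1$.

From the learner's $n_I$ earlier observations in bin $I$, form $V_I=\mathrm{Id}+\sum\phi\phi^\top$ and $\hat\theta_I=V_I^{-1}\sum\phi Y$. The learner chooses the bin and price that maximize

$$\hat\theta_I^\top\phi(x,p)+\big(C_0\sqrt\ell+\Delta\sqrt{n_I}\big)\|\phi(x,p)\|_{V_I^{-1}}.\tag{4}$$

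## 4 Pareto optimality

The results involve four rates:

$$\epsilon_Q=n_Q^{-\frac{\beta}{2\beta+d+1}},\qquad\epsilon_P=N^{-\frac{\beta}{2\beta+d+1+\gamma}},\qquad\epsilon_{\rm test}=N^{-\frac{2\beta}{4\beta+d+3+2\gamma}},\qquad\epsilon_B=B^{-\frac{\beta}{\beta+1}}.$$

For $\beta=\infty$ they are defined by taking limits. Note that $\epsilon_{\rm test}\le\epsilon_P$. Put

$$\Psi_B(\beta)=B+n_Q(\epsilon_Q\wedge\epsilon_P)+n_Q(\epsilon_B\wedge\epsilon_{\rm test}).$$

At $\beta=1$, the middle term has the order of (1). We state the upper bound first.

**Theorem 1.** *Let $\pi$ be ATDP with budget $B\ge1$. For every $L>0$ and every $\beta\ge(d-1)/4$,*

$$R_\pi(\beta)\lesssim\Psi_B(\beta).$$

*If $\mu$ is known, the bound holds for every $\beta$.*

**Remark 1.** ATDP is not given $\beta$, $L$, $\gamma$ or $\kappa$. For Lipschitz rewards, the condition on $\beta$ reads $d\le5$, which covers the dimensions in all the experiments of Wang et al. (2025). If $\mu$ is unknown and $\beta<(d-1)/4$, the proof gives the bound with $\epsilon_P$ in place of $\epsilon_{\rm test}$.

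Our main result shows that no other policy offers a better trade-off.

**Theorem 2.** *Let $\pi$ be any policy, possibly depending on $Q_X$ and $\mu$, and put $B=1\vee R_\pi(\mathcal F_0)$. For every $\beta$,*

$$1+R_\pi(\beta)\ge c\,\ell^{-1/2}\,\Psi_B(\beta).$$

Thus, wherever Theorem 1 applies, every policy is matched up to logarithms on all classes at once by ATDP with a suitable budget.

The following calculation explains $\epsilon_{\rm test}$. At resolution $h$, consider a deviation that raises the reward by $h^\beta$ in one price bin of each of the $h^{-d}$ cells. The source has signal-to-noise ratio $s=Nh^{2\beta+d+1+\gamma}$ in each cube. *Locating* the better prices requires $s$ to be of order one. *Noticing* that they exist only requires the total signal $h^{-d}s$ to exceed $h^{-(d+1)/2}$, the noise in a sum of squares over all cubes. Once the source has noticed the deviation, target experiments can locate it.

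The closest work on transfer and unknown smoothness is Cai et al. (2024). They treat finitely many arms and obtain adaptation under a self-similarity condition, which we do not impose. The term $n_Q\epsilon_B$ is known for bandits without covariates or source data (Locatelli and Carpentier, 2018; Hadiji, 2019). To our knowledge, the role of $\epsilon_{\rm test}$ and the two consequences below are new. Appendix A gives further comparisons.

For the rest of this section, fix $\kappa>0$ and let $n_P=\lceil n_Q^a\rceil$, with $a\ge0$ fixed and $n_Q\to\infty$. Put

$$R^*(\beta)=1+n_Q(\epsilon_Q\wedge\epsilon_P).$$

This is the minimax rate for known $\beta$, up to logarithms and the additive constant (Appendix D). Call a sequence of policies *$\beta$-optimal* if $R_\pi(\beta)\lesssim R^*(\beta)$.

**Corollary 3.** *Suppose that $d\le5$ or that $\mu$ is known, and let*

$$a^*=\frac{d+7+2\gamma}{2(d+3)}.$$

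*Among $1$-optimal policies, the smallest worst-case regret over quadratic rewards is, up to logarithms and an additive constant,*

$$\frac{n_Q}{\sqrt{n_Q+N}}+n_Q^{\frac2{d+3}}\,\mathbb 1\{a<a^*\}.$$

*The lower bound holds for every $d$, whether or not $\mu$ is known.*

The exponent $a^*$ lies below the transition exponent in (1) by $(d-1)/(2d+6)$.

**Example 1.** Take $d=2$ and $\gamma=2.5$, one of the settings simulated by Wang et al. (2025). The Lipschitz minimax exponent equals $0.8$ for all $a\le1.5$. The best exponents on quadratic rewards are as follows.

| Source exponent | Reward known to be quadratic | Guarantee (1) also required |
|---|---|---|
| $0\le a\le1$ | $0.5$ | $0.5$ |
| $1\le a\le1.2$ | $1-a/2$ | $1-a/2$ |
| $1.2<a<1.4$ | $1-a/2$ | $0.4$ |
| $1.4\le a\le2$ | $1-a/2$ | $1-a/2$ |

At $a=1.4$, the last column drops from $0.4$ to $0.3$.

We finish with the criterion for an arbitrary pair of classes.

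**Corollary 4.** *Let $\beta<\beta'$. Suppose that $\beta\ge(d-1)/4$ or that $\mu$ is known. No policy is both $\beta$-optimal and $\beta'$-optimal if*

$$(\beta+d)\Big(2+\frac{d+1+\gamma}{\beta'}\Big)<a\,(2\beta+d+1)<2\beta+\gamma+\frac{d+3}2.\tag{5}$$

*If (5) fails, ATDP with $B=R^*(\beta')$ is both. When $2\gamma\le3(d-1)$, the interval (5) is empty for every pair. When $2\gamma>3(d-1)$, it is nonempty for every finite $\beta$ and all sufficiently large $\beta'$, including $\beta'=\infty$.*

Source data can always be ignored, so they never raise the attainable regret. Inside (5), they lower the benchmark for smooth rewards below the cost of checking for rough ones, while being too weak to perform that check themselves.

## 5 Conclusion

We have determined, up to logarithms, how much the bound of Wang et al. (2025) can be improved on smoother rewards. The answer depends on what the source can estimate and on what it can refute. With two or more covariates, refutation needs polynomially fewer observations.

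Several questions remain. First, when $\mu$ is unknown and $\beta<(d-1)/4$, our bounds do not match. A cube may then hold less than one source observation on average at the testing scale, and not knowing $\mu$ may have a real cost. Second, we have not optimized the logarithmic factors or evaluated ATDP numerically. Lastly, our upper bound assumes that the target covariates have full support.

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Ban, G.-Y. and Keskin, N. B. (2021). Personalized dynamic pricing with machine learning: High-dimensional features and heterogeneous elasticity. *Management Science*.

Bu, J., Simchi-Levi, D. and Xu, Y. (2022). Online pricing with offline data: Phase transition and inverse square law. *Management Science*.

Cai, C., Cai, T. T. and Li, H. (2024). Transfer learning for contextual multi-armed bandits. *Annals of Statistics*.

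Chen, E., Chen, X. and Zhang, Y. (2026). Transfer learning for contextual joint assortment-pricing under cross-market heterogeneity. arXiv:2603.18114.

Chen, N. and Gallego, G. (2021). Nonparametric pricing analytics with customer covariates. *Operations Research*.

Cheung, W. C. and Lyu, L. (2024). Online bandits with (biased) offline data: Adaptive learning under distribution mismatch. arXiv:2405.02594.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Annals of Statistics*.

Goldreich, O. (2017). *Introduction to Property Testing*. Cambridge University Press.

Gur, Y., Momeni, A. and Wager, S. (2022). Smoothness-adaptive contextual bandits. *Operations Research*.

Hadiji, H. (2019). Polynomial cost of adaptation for X-armed bandits. *NeurIPS*.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

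Kpotufe, S. and Martinet, G. (2021). Marginal singularity and the benefits of labels in covariate-shift. *Annals of Statistics*.

Krishnamurthy, A., Langford, J., Slivkins, A. and Zhang, C. (2020). Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *JMLR*.

Lattimore, T., Szepesvári, C. and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Locatelli, A. and Carpentier, A. (2018). Adaptivity to smoothness in X-armed bandits. *COLT*.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Annals of Statistics*.

Sentenac, F., Lee, I. and Szepesvári, C. (2025). Balancing optimism and pessimism in offline-to-online learning. arXiv:2502.08259.

Slivkins, A. (2011). Contextual bandits with similarity information. *COLT*.

Wang, F., Jiang, F., Zhao, Z. and Yu, Y. (2025). Transfer learning for nonparametric contextual dynamic pricing. arXiv:2501.18836.

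Wang, Y., Chen, B. and Simchi-Levi, D. (2021). Multimodal dynamic pricing. *Management Science*.

Ye, Z. and Jiang, H. (2023). Smoothness-adaptive dynamic pricing with nonparametric demand learning. arXiv:2310.07558.

Zhang, Y., Chen, E. and Yan, Y. (2025). Transfer faster, price smarter: Minimax dynamic pricing under cross-market preference shift. arXiv:2505.17203.

# Appendices

Appendix A compares the results with work that has no source data. Appendices B, C and D prove Theorem 1, Theorem 2 and the corollaries.

## A Comparisons with non-transfer learning results

- Hadiji (2019), building on Locatelli and Carpentier (2018), obtains the frontier $B\vee n_QB^{-\beta/(\beta+1)}$ for $B\ge\sqrt{n_Q}$ without covariates. Ye and Jiang (2023) prove a related impossibility for pricing. When $d\ge1$ and $B\ge\sqrt{n_Q}$, we have $\epsilon_B\le\epsilon_Q$, so this obstruction is inactive. The conflict in Corollary 4 arises only when source data make smaller budgets desirable.
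- Krishnamurthy et al. (2020) study adaptation with continuous actions relative to a general policy class. Our audit relies on the fact that Hölder rewards can be learned separately in each cell.
- Gur et al. (2022) prove that adaptation can fail for two arms under a margin condition. Their benchmark is a faster, margin-dependent rate. Like Wang et al. (2025), we assume no margin condition.
- A gap between testing and estimation rates also governs adaptive confidence sets (Robins and van der Vaart, 2006). Here the testing rate of one sample is compared with the learning rate of another.

Two further devices are borrowed. Spreading the audit over the accuracies $\Delta$ follows Levin's work investment strategy (see Goldreich, 2017). Carrying forward a mixture of past plays appears in Hadiji (2019).

## B Proof of Theorem 1

We may assume that $\ell$ exceeds any given constant, since otherwise $n_Q$ is bounded and the theorem is trivial.

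Call an event *negligible* if its probability is at most $Ce^{-10(d+1)\ell}$. The proof discards at most $Ce^{5(d+1)\ell}$ such events, and together they contribute $O(1)$ to the regret. "With high probability" (w.h.p.) means outside these events.

Let $g=f-\hat f$, and define

$$b_j=\max_{D\in\mathcal Z_j}\ \min_{\deg q\le k}\ \sup_D|f-q|.$$

The sequence $b_j$ is non-increasing. It satisfies $b_j\le L2^{-j\beta}$ for finite $\beta$, and $b_j=0$ for $\beta=\infty$. For a pricing rule $\rho$ and $X\sim Q_X$, put

$$\Gamma_A(\rho)=\mathbb E\{f^*(X)-f(X,\rho(X))\mid X\in A\},\qquad\Gamma(\rho)=\Gamma_{\mathcal X}(\rho).$$

For finite $\beta$, write $h_Q=\epsilon_Q^{1/\beta}$, $h_P=\epsilon_P^{1/\beta}$ and $h_{\rm test}=\epsilon_{\rm test}^{1/\beta}$.

### B.1 Proof of Theorem 1

In Steps 1 and 2 we condition on the initialisation, so $\rho_0$ and $\hat B$ are fixed. Extend the customer stream to the end of the first epoch with $T\ge n_Q$. This can only increase the regret. Every epoch then has $T\le2n_Q$ and at most $C\ell^2$ blocks.

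By Lemma 7(b), w.h.p. $\Gamma(\rho)$ never increases. By (3), in a block at level $j$ each cell expects at least $c_QT2^{-jd}\ge c_Q\ell^22^j/\varepsilon^2$ customers. Chernoff's bound shows that w.h.p. each duel has its $2m$ customers available.

**Step 1: Progress in one epoch.** We claim that w.h.p., at the end of epoch $T$,

$$\Gamma(\rho)\lesssim T^{-\frac\beta{2\beta+d+1}}+\epsilon_{\hat B}.\tag{6}$$

For finite $\beta$, put $h=T^{-1/(2\beta+d+1)}\vee\hat B^{-1/(\beta+1)}$. Take the smallest $j$ with $2^{-j}\le h/(1\vee L)$. Then (3) gives

$$b_j\le(1\vee L)h^\beta\le\varepsilon\le C\ell h^\beta.$$

For $\beta=\infty$, take $j=0$. In both cases $b_j\le\varepsilon$, and it suffices to show that $\Gamma(\rho)\lesssim\varepsilon$. This is trivial if $\varepsilon>1$. Otherwise $2^j\le T$, and level $j$ is processed in the epoch.

Let $\alpha_\Delta$ be the fraction of cells with $\Gamma_A(\rho)\ge4\Lambda\Delta$ at the start of that audit. Suppose first that $\alpha_\Delta<\varepsilon/\Delta$ for every audited $\Delta$. Grouping the cells by the dyadic size of $\Gamma_A(\rho)$ gives

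$$\Gamma(\rho)\le C_Q\Big(4\Lambda\varepsilon+\sum_\Delta8\Lambda\Delta\,\alpha_\Delta\Big)\lesssim\varepsilon.$$

Suppose instead that $\alpha_\Delta\ge\varepsilon/\Delta$ for some $\Delta$. The audit at that accuracy draws such a cell with probability at least $1-e^{-\ell^2}$. By Lemma 7(c), the duel there is won w.h.p., so the roll-out takes place. By Lemma 7(c) again, every cell has $\Gamma_A(\rho)\le4\Lambda\varepsilon$ after the roll-out. This proves (6).

**Step 2: Cost of one epoch.** The expected regret of a block is $T\,\Gamma(\rho)$ plus the extra cost of its duels. By Lemma 7(a) and (3), the extra cost of an audit block is at most

$$\Big\lceil\frac{\ell^2\Delta}\varepsilon\Big\rceil\frac{C\ell2^j}\Delta\lesssim\frac{2^j}\varepsilon\le\hat B\wedge\sqrt{T2^{j(1-d)}}\le\hat B\wedge\sqrt T.$$

The extra cost of a roll-out is at most $C\ell2^{j(d+1)}/\varepsilon\lesssim T\varepsilon$.

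By Lemma 7(b), w.h.p. a roll-out occurs only if a cell drawn at some accuracy $\Delta$ has $\Gamma_A(\rho)\ge\Delta$. By Markov's inequality, such cells form a fraction at most $\Gamma(\rho)/(c_Q\Delta)$ of $\mathcal X_j$. The incumbent does not change during the audit. Apart from negligible events, the conditional probability of a roll-out is therefore at most

$$\sum_\Delta\Big\lceil\frac{\ell^2\Delta}\varepsilon\Big\rceil\frac{\Gamma(\rho)}{c_Q\Delta}\lesssim\frac{\Gamma(\rho)}\varepsilon.$$

The expected extra cost of the roll-out is thus $\lesssim T\,\Gamma(\rho)$.

During epoch $T\ge2$, w.h.p. $\Gamma(\rho)$ is bounded both by $\Gamma(\rho_0)$ and by (6) for epoch $T/2$. The first epoch costs $\lesssim1$. Summing over the epochs, the conditional regret is

$$\lesssim\big(\hat B\wedge\sqrt{n_Q}\big)+n_Q\min\{\Gamma(\rho_0),\ \epsilon_Q+\epsilon_{\hat B}\}.\tag{7}$$

**Step 3: Using the source.** By Lemmas 5 and 6, w.h.p. $\hat\eta\le\|g\|_\infty\lesssim\epsilon_P$. Since $\sqrt{n_Q}\le n_Q\epsilon_Q$, the first term of (7) is $\lesssim B+n_Q(\epsilon_P\wedge\epsilon_Q)$.

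For the second term, we have $\Gamma(\rho_0)\le2\|g\|_\infty+1/n_Q$ and $\epsilon_{\hat B}\le\epsilon_B$. Hence the minimum in (7) is

$$\lesssim n_Q^{-1}+\min\{\epsilon_P,\ \epsilon_Q+\epsilon_B\}\le n_Q^{-1}+\epsilon_P\wedge\epsilon_Q+\epsilon_B\wedge\epsilon_P.$$

This proves the claim in Remark 1. It also proves the theorem for $\beta=\infty$, where $\epsilon_{\rm test}=\epsilon_P$.

For finite $\beta$, under the hypotheses of the theorem, Lemma 6 shows that the minimum is also $\lesssim\epsilon_Q+\epsilon_{\rm test}$. It is therefore

$$\lesssim n_Q^{-1}+\min\{\epsilon_P,\ \epsilon_Q+\epsilon_B\wedge\epsilon_{\rm test}\}\le n_Q^{-1}+\epsilon_P\wedge\epsilon_Q+\epsilon_B\wedge\epsilon_{\rm test}.$$

Substituting into (7) completes the proof. ∎

### B.2 Auxiliary results

**Lemma 5** (The fit). *With high probability, $\|g\|_\infty\lesssim\epsilon_P$. Moreover, for each $j\ge0$, either $\hat f$ is a polynomial of degree at most $k$ on every cube of $\mathcal Z_j$, or $\|g\|_\infty\le12b_j$.*

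*Proof.* Apply Hoeffding's inequality given the covariates and prices of $\mathcal D_1$. With high probability, at each available level $j$, the average noise in every cube of $\mathcal Z_{j+j_0}$ is at most $\sigma_j$ in absolute value.

Let $q$ be a best approximation of $f$ on $D\in\mathcal Z_j$. Its average residuals are at most $b_j+\sigma_j$ in absolute value, so the same holds for $\hat f_j$. The averages of $\hat f_j-q$ on the subcubes are then at most $2(b_j+\sigma_j)$. Property (P) gives $\sup_D|\hat f_j-q|\le\frac83(b_j+\sigma_j)$. Therefore

$$\|\hat f_j-f\|_\infty\le4(b_j+\sigma_j).$$

It follows that $H(j)\le8b_j$. Thus $H(\hat\jmath)+8\sigma_{\hat\jmath}\le8(b_j+\sigma_j)$ for every available $j$. There are two cases.

- If $j\ge\hat\jmath$, then $\|\hat f_{\hat\jmath}-f\|_\infty\le H(\hat\jmath)+8\sigma_j+4(b_j+\sigma_j)\le20(b_j+\sigma_j)$.
- If $j<\hat\jmath$, then $\sigma_j\le\sigma_{\hat\jmath}/2$, because $m_{j+1}\le m_j/2^{d+1}$. Hence $\sigma_{\hat\jmath}\le2b_j$, and $\|\hat f_{\hat\jmath}-f\|_\infty\le12b_j$.

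Replacing a fit of norm above two by zero only lowers its error. The second assertion follows, since the zero function is a polynomial on every cube.

For the first assertion, let $\beta$ be finite. If $\ell^2h_P>1$, it follows from $\|g\|_\infty\le3$. Otherwise choose $2^{-j}\in[\ell^2h_P,2\ell^2h_P)$. By (2) and Chernoff's bound, w.h.p. $m_j\ge cN2^{-j(d+1+\gamma)}$. Then $j$ is available and $b_j+\sigma_j\lesssim\epsilon_P$. For $\beta=\infty$, use $j=0$ if $N\ge\ell^2$, and $\|g\|_\infty\le3$ otherwise. ∎

**Lemma 6** (The test). *With high probability, $\hat\eta\le\|g\|_\infty$. Suppose also that $\beta$ is finite, and that $\beta\ge(d-1)/4$ or $\mu$ is known. Then w.h.p.*

$$\Gamma(\rho_0)\wedge\epsilon_{\hat B}\lesssim\epsilon_Q+\epsilon_{\rm test}.$$

*Proof.* **Step 1: Concentration.** Condition on $\mathcal D_1$ and fix a level $i$. Let $\theta_D$ be the $\mu$-average of $g$ on $D$, and put

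$$\Theta_i=\frac1{|\mathcal Z_i|}\sum_D\theta_D^2\le\|g\|_\infty^2.$$

The variables $W_{D,s}$ are independent, with mean $\theta_D$ and variance at most $v=9/m_i'$. For unknown $\mu$, this holds given the level-$i$ cube of each point of $\mathcal D_2$. For known $\mu$, it follows from Poisson thinning once $\mathcal D_2$ is extended to an infinite sample. The extension changes nothing unless the level is discarded.

Each of the $G$ averages in the definition of $U_i$ has mean $\Theta_i$ and variance at most

$$|\mathcal Z_i|^{-2}\sum_D(2\theta_D^2v+v^2)\le2\tau_i\Theta_i+\tau_i^2.$$

By Chebyshev's inequality, with probability at least $15/16$ its error is at most $4\sqrt{2\tau_i\Theta_i}+4\tau_i\le\Theta_i/2+20\tau_i$. By Hoeffding's inequality, the median obeys this bound w.h.p. Hence $\hat\eta\le\|g\|_\infty$, and every retained level satisfies

$$\Theta_i\le3\hat\eta^2+80\tau_i.\tag{8}$$

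**Step 2: Choice of level.** Put $h_0=\ell^2(h_Q\vee h_{\rm test})$. If $h_0>1$, the remaining claim is trivial. Otherwise $N\ge\ell^4$. Take $h=2^{-j}\in[h_0,2h_0)$ and $i=j+j_0$.

With high probability, level $i$ is retained and $m_i'\ge cNh^{d+1+\gamma}/\ell$. For known $\mu$, this follows from (2) and a Poisson tail bound. For unknown $\mu$, the condition $\beta\ge(d-1)/4$ gives $Nh_{\rm test}^{d+1+\gamma}\ge1$. Thus $Nh^{d+1+\gamma}\ge\ell^4$, and (2) and Chernoff's bound apply. In both cases,

$$\frac{\tau_i}h\le\frac{C\ell}{Nh^{\gamma+(d+3)/2}}\le Ch^{2\beta}.\tag{9}$$

**Step 3: Pricing loss forces lack of fit.** We show that

$$\Gamma(\rho_0)\le C\big(h^\beta+\sqrt{\Theta_i/h}\big).\tag{10}$$

Note that $1/n_Q\le h^\beta$. By Lemma 5, we may assume that $\hat f$ is a polynomial on each cube of $\mathcal Z_j$.

For $A\in\mathcal X_j$, let $g_A=\sup_{A\times[0,1]}|g|$. Choose a cube of $\mathcal Z_j$ over $A$ on which the supremum of $|g|$ equals $g_A$. On this cube, $g$ is within $b_j$ of a polynomial of degree at most $k$. By (P), some subcube $D(A)\in\mathcal Z_i$ has

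$$|\theta_{D(A)}|\ge\tfrac34(g_A-b_j)-b_j.$$

The cubes $D(A)$ are distinct. By the Cauchy–Schwarz inequality,

$$\Gamma(\rho_0)\le\frac1{n_Q}+2C_Qh^d\sum_Ag_A\le Ch^\beta+C\big(h^d|\mathcal Z_i|\Theta_i\big)^{1/2}.$$

This gives (10), since $|\mathcal Z_i|\le Ch^{-d-1}$.

**Step 4: Conclusion.** By (8)–(10), $\Gamma(\rho_0)\le C(h^\beta+\hat\eta/\sqrt h)$. If $\hat\eta\le h^{\beta+1/2}$, then $\Gamma(\rho_0)\le Ch^\beta$. Otherwise, since $h\ge h_Q$ and $d\ge1$,

$$\hat B\ge n_Qh^{\beta+1/2}\ge h^{-\beta-d-1/2}\ge h^{-\beta-1},$$

so $\epsilon_{\hat B}\le h^\beta$. Finally, $h^\beta\lesssim\epsilon_Q+\epsilon_{\rm test}$. ∎

**Lemma 7** (Duels). *Consider $\mathrm{Duel}(A,\Delta)$ at level $j$. Condition on the history before the block and on the level-$j$ cell of each of its customers.*

*(a) The expected revenue lost relative to using $\rho$ is at most $C\ell2^j/\Delta$.*

*(b) With high probability, a win implies $\Gamma_A(\bar\rho)\le\Gamma_A(\rho)-\Delta$.*

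*(c) Suppose that $b_j\le\Delta$ and that $A$ receives at least $2m$ customers. Then w.h.p. the duel is completed, $\Gamma_A(\bar\rho)\le\Lambda\Delta$, and the duel is won if $\Gamma_A(\rho)\ge4\Lambda\Delta$.*

*Proof.* The covariates in $A$ are i.i.d. with law $Q_X(\cdot\mid A)$. For the analysis, continue the duel to $m$ pairs even if it stops early. Let $\rho^{(s)}$ be the learner's rule in pair $s$, and put

$$\bar S_s=\sum_{u\le s}\{\Gamma_A(\rho)-\Gamma_A(\rho^{(u)})\}.$$

Then $S_s-\bar S_s$ is a martingale with increments bounded by two.

The number $\tau$ of pairs actually completed is a bounded stopping time, and $S_\tau\ge-2\Lambda m\Delta-1$. Hence $\mathbb E\bar S_\tau\ge-2\Lambda m\Delta-1$. An unfinished pair costs at most one more. Since $m\Delta=2^j/\Delta$, this proves (a).

We have $m\Delta=\sqrt{2^jm}\ge\sqrt m$. The maximal Azuma–Hoeffding inequality therefore gives, w.h.p.,

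$$\max_{s\le m}|S_s-\bar S_s|\le\Lambda m\Delta.\tag{11}$$

Since $\bar S_m=m\{\Gamma_A(\rho)-\Gamma_A(\bar\rho)\}$ and $\Lambda\ge1$, this proves (b).

For (c), we use Theorem 1 and Lemma 11 of Abbasi-Yadkori et al. (2011). Let $\phi_u$ be predictable vectors with $\|\phi_u\|_2\le1$, let $\xi_u\in[-1,1]$ be martingale differences, and let $V_s=\mathrm{Id}+\sum_{u\le s}\phi_u\phi_u^\top$. Then, with probability at least $1-\delta$, for all $s$,

$$\Big\|\sum_{u\le s}\phi_u\xi_u\Big\|_{V_s^{-1}}^2\le\log\frac{\det V_s}{\delta^2},\qquad\sum_{u\le s}\|\phi_u\|_{V_{u-1}^{-1}}^2\le2\log\det V_s.\tag{12}$$

We apply this in each bin, where $\log\det V_I\le C\ell$.

On $A\times I$, write $f=\theta_I^\top\phi+e$ with $|e|\le\Delta\le1$. The polynomial part is bounded by two, so $\|\theta_I\|_2$ is bounded in terms of $d$ and $k$. Also,

$$\Big\|\sum_u\phi_ue_u\Big\|_{V_I^{-1}}\le\Big(\sum_ue_u^2\Big)^{1/2}\le\Delta\sqrt{n_I}.$$

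With the first bound in (12), this shows that w.h.p. the bonus in (4) always bounds $|(\hat\theta_I-\theta_I)^\top\phi|$. Each learner round then loses at most $2\Delta$ plus twice its bonus.

Let $n_I$ now denote the final counts. By the second bound in (12) and Cauchy–Schwarz, the learner's total loss is at most

$$2m\Delta+C\sum_I\big(\sqrt\ell+\Delta\sqrt{n_I}\big)\sqrt{n_I\ell}\le C\ell\big(\sqrt{2^jm}+m\Delta\big)\le C\ell m\Delta.$$

The constants here depend only on $d$ and $k$. For large $C_1$, another application of Azuma–Hoeffding gives, w.h.p.,

$$\sum_{s\le m}\Gamma_A(\rho^{(s)})\le\Lambda m\Delta.$$

Hence $\Gamma_A(\bar\rho)\le\Lambda\Delta$, and $\bar S_s\ge-\Lambda m\Delta$ for all $s$. By (11), the duel is not abandoned. If $\Gamma_A(\rho)\ge4\Lambda\Delta$, then $\bar S_m\ge3\Lambda m\Delta$, and (11) shows that the duel is won. ∎

## C Proof of Theorem 2

Since $\mathcal F_0\subset\mathcal H(\beta,L)$, we have $B\le1+R_\pi(\beta)$. It remains to prove the bound for the other two terms of $\Psi_B$. Note that $B\le n_Q$. We may assume that $n_Q$ exceeds a constant depending on $d$.

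Throughout, $Q_X$ is uniform, the rewards take values in $[1/8,3/8]$, and

$$Y=\frac{1+p}2\,\xi,\qquad\xi\sim\mathrm{Bernoulli}\Big(\frac{2f(x,p)}{1+p}\Big).$$

The Bernoulli parameter lies in $[1/8,3/4]$. One observation at $(x,p)$ therefore contributes at most $C\{f(x,p)-f'(x,p)\}^2$ to the Kullback–Leibler divergence between rewards $f$ and $f'$.

This model describes a sale at the posted price $(1+p)/2$. The purchase probability is non-increasing in the price whenever $\partial_pf\le1/16$, which holds for all the instances below when $\beta\ge1$.

Steps 1–3 treat finite $\beta$, and Step 4 treats $\beta=\infty$.

**Step 1: Constructing the instances.** Let $h\le1/4$ be a power of two. Put $\Delta=c_0h^\beta$, where $c_0>0$ is a small constant. Constants written $C$ and $c$ in the divergence and tail bounds below do not depend on $c_0$.

Divide $\mathcal X$ into $M=h^{-d}$ cells. Divide $[1/2,1]$ into $K=1/(2h)\ge2$ bins $I_1,\dots,I_K$. For a cell $A$, let $A'$ and $A''$ be the concentric cubes of sides $h/2$ and $h/4$.

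*Rewards.* Fix a smooth $\psi_1:\mathbb R^d\to[0,1]$ that is supported in $[1/4,3/4]^d$ and equals one on $[3/8,5/8]^d$. Fix a smooth $\psi_2$, compactly supported in $(0,1)$, with range $[-1,1]$. Let $\psi_{A,i}$ be the copy of $\psi_1(x)\psi_2(p)$ rescaled to $A\times I_i$.

For signs $\omega_A\in\{\pm1\}$, bins $J_A\in\{1,\dots,K\}$ and $0\le\delta\le\Delta/2$, define

$$f_0=\frac14-\delta p^2,\qquad f_{\omega,J}=f_0+\Delta\sum_A\omega_A\psi_{A,J_A}.$$

The bumps have disjoint supports, so the derivatives of order $u\le\lceil\beta\rceil$ of $f_{\omega,J}-f_0$ are bounded by $Cc_0h^{\beta-u}$. For small $c_0$, it follows that $f_{\omega,J}\in\mathcal H(\beta,L)$ and $f_0\in\mathcal F_0$. We put the uniform prior on $(\omega,J)$.

*Source design.* Let the price be independent of the covariate, with density $\kappa$ on $[1/2,1]$ and $2-\kappa$ on $[0,1/2)$. The second condition of Definition 1 then holds.

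Choose $C_2>2$ with $(1-2/C_2)^d\ge c_\gamma$. Give $P_X$ density $1\wedge(C_2h)^\gamma$ on each $A'$. On $A\setminus A'$, give it the constant density, at least one, that makes $P_X(A)=h^d$.

For $r\le1\wedge C_2h$, the density is everywhere at least $r^\gamma$. For $C_2h<r\le1$, the set $B_{\mathcal X}(x,r)$ is a box with sides at least $r$, so whole cells fill a fraction at least $(1-2/C_2)^d$ of it. Hence $\mu$ is admissible. Moreover,

$$n_P\,\mu(A'\times I_i)\,\Delta^2\le Cs,\qquad s:=Nh^{d+1+\gamma}\Delta^2.\tag{13}$$

**Step 2: The estimation term.** This step is standard. For $\beta=1$ it recovers the lower bound of Wang et al. (2025).

Take $\delta=0$ and $h\in(h_1/8,h_1/4]$, where $h_1=(\epsilon_Q\wedge\epsilon_P)^{1/\beta}$. Fix a cell $A$ and all the parameters except $J_A$. Let $\mathbb P_i$ be the law of the data when $J_A=i$, and let $\mathbb P_\circ$ be the law with the bump in $A$ removed. By the chain rule and (13),

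$$\frac1K\sum_i\mathrm{KL}(\mathbb P_\circ,\mathbb P_i)\le C\Big(\frac{n_Qh^d\Delta^2}K+s\Big)\le Cc_0^2.$$

By Pinsker's inequality, the average total variation distance is at most $1/4$ for small $c_0$. Since $X_t$ is independent of the past,

$$\frac1K\sum_i\mathbb P_i(p_t\in I_i\mid X_t\in A'')\le\frac1K+\frac14\le\frac34.$$

A price outside $I_{J_A}$ loses $\Delta$ when $X_t\in A''$. Summing over $A$ and $t$ gives

$$R_\pi(\beta)\ge4^{-d-1}n_Q\Delta\ge c\,n_Q(\epsilon_Q\wedge\epsilon_P).$$

**Step 3: The testing term.** Take $\delta=\Delta/2$ and $h\in(h_2/8,h_2/4]$, where

$$h_2=B^{-\frac1{\beta+1}}\wedge(N\ell)^{-\frac2{4\beta+d+3+2\gamma}}.$$

Then $\log(1/h)\le C\ell$, and

$$s\le\frac{c_0^2h^{(d-1)/2}}\ell,\qquad s+\Delta\le\frac{Cc_0}{\log(1/h)},\qquad B\Delta h\le c_0.\tag{14}$$

Let $\mathbb P_0$ be the law under $f_0$, and let $\bar{\mathbb P}$ be the mixture of the laws under $f_{\omega,J}$.

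**Step 3.1: The source does not detect the bumps.** Put $\nu=2f_0/(1+p)$. For source observation $t$, define

$$\zeta_{A,i,t}=\frac{2\Delta\psi_{A,i}}{1+p}\cdot\frac{\xi-\nu}{\nu(1-\nu)},$$

with all quantities evaluated at that observation. Under $\mathbb P_0$, these variables are i.i.d. over $t$, centred and bounded by $C\Delta$. By (13), $v_{A,i}:=n_P\mathbb E_0\zeta_{A,i,t}^2\le Cs$. For each $t$, at most one of them is nonzero. The likelihood ratio of the source is therefore

$$\mathcal L_{\omega,J}=\prod_t\Big(1+\sum_A\omega_A\zeta_{A,J_A,t}\Big)=\prod_A\prod_t(1+\omega_A\zeta_{A,J_A,t}).\tag{15}$$

Using $1+u\le e^u$, we obtain

$$\mathbb E_0\,\mathcal L_{\omega,J}\mathcal L_{\omega',J'}\le\exp\Big(\sum_A\omega_A\omega_A'\mathbb 1\{J_A=J_A'\}\,v_{A,J_A}\Big).$$

Average this over two independent draws from the prior. The chi-square divergence of the mixture law of the source from its null law satisfies

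$$1+\chi^2\le\Big(1+\frac{\cosh(Cs)-1}K\Big)^M\le\exp(Cs^2h^{1-d})\le\exp(Cc_0^4),$$

by (14). For small $c_0$, the two source laws are within $1/10$ in total variation.

**Step 3.2: The source does not show where to look.** A source that cannot detect the bumps might still direct the seller to a few promising cubes. We now exclude this.

Let $\mathcal E$ be the event that $\prod_t(1\pm\zeta_{A,i,t})\in[1/2,2]$ for all $A$, all $i$ and both signs. For small $c_0$ we have $|\zeta_{A,i,t}|\le1/2$, so

$$\Big|\log\prod_t(1\pm\zeta_{A,i,t})\Big|\le\Big|\sum_t\zeta_{A,i,t}\Big|+\sum_t\zeta_{A,i,t}^2.$$

By Bernstein's inequality, each term on the right exceeds $1/4$ with $\mathbb P_0$-probability at most $2\exp\{-c/(s+\Delta)\}$. There are at most $h^{-d-1}$ pairs $(A,i)$. By (14), for small $c_0$,

$$\mathbb P_0(\mathcal E^c)\le4h^{-d-1}h^{c/c_0}\le1/10.$$

By (15), the posterior given the source factorizes over cells. On $\mathcal E$, it gives each value of each $J_A$ probability at most $4/K$. Hence, on $\mathcal E$, for every $(x,p)$,

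$$\bar{\mathbb E}\big[\{f_{\omega,J}(x,p)-f_0(x,p)\}^2\,\big|\,\mathcal D^P\big]\le\frac{4\Delta^2}K\,\mathbb 1\{p\ge1/2\}.\tag{16}$$

**Step 3.3: The target experiments are too few.** Let $Z$ count the target rounds with $p_t\ge1/2$. Under $f_0$, each such round loses at least $\delta/4=\Delta/8$. Thus $\mathbb E_0Z\le8B/\Delta$. With $z=80B/\Delta$, Markov's inequality gives $\mathbb P_0(Z\le z)\ge9/10$.

Stop the target transcript when the policy posts a price of at least $1/2$ for the $(\lfloor z\rfloor+1)$-th time, before that revenue is revealed. The stopped transcript determines whether $Z\le z$.

Fix source data in $\mathcal E$. Under $\bar{\mathbb P}$, the stopped transcript follows the posterior mixture of its laws under $f_{\omega,J}$. By convexity, the divergence from its null law to this mixture is at most the posterior average of the divergences to those laws. In the chain rule for each of them, the covariates and prices follow the null law, which does not depend on $(\omega,J)$. We may therefore apply (16) to each of the at most $z$ informative rounds. The divergence is at most

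$$Cz\Delta^2/K\le CB\Delta h\le Cc_0.$$

For small $c_0$, the conditional total variation distance is at most $1/10$.

Together with Steps 3.1 and 3.2, this puts the joint laws of the source and the stopped transcript within $3/10$ in total variation. Consequently, $\bar{\mathbb P}(Z\le z)\ge1/2$.

**Step 3.4: Regret under the mixture.** For $x\in A''$, the best price earns at least $1/4-\delta+\Delta=1/4+\Delta/2$. This holds for either sign $\omega_A$, because $\psi_2$ attains both $1$ and $-1$. Every price below $1/2$ earns at most $1/4$.

Let $W\sim\mathrm{Binomial}(n_Q,4^{-d})$ count the target covariates in $\bigcup_AA''$. Since $\mathbb E|W-\mathbb EW|\le\sqrt{n_Q}$,

$$R_\pi(\beta)\ge\frac\Delta2\,\bar{\mathbb E}\big[(W-z)\mathbb 1\{Z\le z\}\big]\ge\frac\Delta2\Big(\frac{4^{-d}n_Q}2-\sqrt{n_Q}\Big)-40B.$$

Using $B\le1+R_\pi(\beta)$, we conclude that

$$1+R_\pi(\beta)\ge c\,n_Q\Delta\ge c\,\ell^{-1/2}n_Q(\epsilon_B\wedge\epsilon_{\rm test}).$$

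**Step 4: Quadratic rewards.** Let $P_X=Q_X$. Let the source price be uniform with probability $\kappa$ and zero otherwise, independently of the covariate. Put

$$f_\pm=\frac14\pm\delta p^2,\qquad\delta=c_0\big\{N^{-1/2}\wedge(n_Q^{-1/2}\vee B^{-1})\big\}.$$

Since $f_-\in\mathcal F_0$, we have $\mathbb E_-\sum_tp_t^2\le n_Q\wedge(B/\delta)$. Therefore

$$\mathrm{KL}(\mathbb P_-,\mathbb P_+)\le C\delta^2\{N+n_Q\wedge(B/\delta)\}\le Cc_0.$$

For small $c_0$, the total variation distance is at most $1/2$. The two regrets then sum to

$$\delta\sum_t\big(\mathbb E_-p_t^2+1-\mathbb E_+p_t^2\big)\ge n_Q\delta/2.$$

This gives both remaining terms of $\Psi_B(\infty)$, and completes the proof. ∎

## D Proofs of Corollaries 3 and 4

We first record that, for every $\beta$,

$$B\ge R^*(\beta)\quad\Longrightarrow\quad\epsilon_B\wedge\epsilon_P\le\epsilon_Q\wedge\epsilon_P.\tag{17}$$

This is immediate if $\epsilon_P\le\epsilon_Q$. Otherwise $B\ge n_Q\epsilon_Q\ge\sqrt{n_Q}$, and then $\epsilon_B\le\epsilon_Q$ because $d\ge1$.

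By Theorem 1 and Remark 1, ATDP with budget $B\ge R^*(\beta)$ thus has $R_\pi(\beta)\lesssim B$. With Theorem 2, this identifies $R^*(\beta)$ as the minimax rate. Note also that $R^*$ is non-increasing in $\beta$.

*Proof of Corollary 3.* In this proof, the $\epsilon$ rates are evaluated at $\beta=1$. Theorem 2 gives $1+R_\pi(\infty)\gtrsim R^*(\infty)$ for every policy.

Suppose that $a<a^*$. Then $\epsilon_{\rm test}$ exceeds $\epsilon_Q$ by a power of $n_Q$. For a $1$-optimal policy, Theorem 2 gives $\epsilon_B\wedge\epsilon_{\rm test}\lesssim\epsilon_Q$, where $B=1\vee R_\pi(\mathcal F_0)$. Hence $B^{-1/2}\lesssim n_Q^{-1/(d+3)}$, and so $1+R_\pi(\infty)\ge B\gtrsim n_Q^{2/(d+3)}$.

For the upper bound, run ATDP with

$$B=R^*(\infty)+n_Q^{2/(d+3)}\mathbb 1\{a<a^*\}.$$

By (17) at $\beta=\infty$, we have $R_\pi(\infty)\lesssim B$. It remains to check $1$-optimality.

- If $a<a^*$, then $\epsilon_B\le\epsilon_Q\le C\epsilon_P$ and $B\le3\sqrt{n_Q}\le3n_Q\epsilon_Q$.
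- If $a\ge a^*$, then $\epsilon_{\rm test}\le C(\epsilon_Q\wedge\epsilon_P)$ and $B\le R^*(1)$.

In both cases $\Psi_B(1)\le CR^*(1)$, and Theorem 1 applies. ∎

*Proof of Corollary 4.* Put $B=R^*(\beta')$, and evaluate the $\epsilon$ rates at $\beta$. The rate $\epsilon_{\rm test}$ exceeds $\epsilon_Q$ by a power of $n_Q$ exactly when the right inequality of (5) holds.

The rate $\epsilon_B$ does so exactly when $B$ is smaller, by a power of $n_Q$, than $n_Q^{(\beta+1)/(2\beta+d+1)}$. This last quantity is at most $\sqrt{n_Q}$, while the target-only rate for $\beta'$ is at least $\sqrt{n_Q}$. The condition is therefore

$$1-\frac{a}{2+(d+1+\gamma)/\beta'}<\frac{\beta+1}{2\beta+d+1},$$

which is the left inequality of (5).

Suppose that (5) holds. A $\beta'$-optimal policy has $1\vee R_\pi(\mathcal F_0)\lesssim B$. By Theorem 2, its regret on $\mathcal H(\beta,L)$ exceeds $n_Q\epsilon_Q$ by a power of $n_Q$, so it is not $\beta$-optimal.

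Suppose that (5) fails. Then $\epsilon_B\wedge\epsilon_{\rm test}\le C(\epsilon_Q\wedge\epsilon_P)$, and $B\le R^*(\beta)$. ATDP with budget $B$ is $\beta$-optimal by Theorem 1, and it is $\beta'$-optimal by (17).

Finally, the interval (5) is nonempty exactly when

$$\frac{(\beta+d)(d+1+\gamma)}{\beta'}<\gamma-\frac{3(d-1)}2.$$

This gives the last two assertions. ∎
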